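# Secure Learning for Service Systems with Affinity and Unidentified Byzantine Nodes: Exact Stability Limits and Protection Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study queueing systems in which service depends on a controlled affinity state and an unknown set of nodes acts arbitrarily. We measure stability by the exponential decay rate of the backlog tail. The benchmark is the best rate of a controller that is told the model and the Byzantine set. For a known model we determine exactly what is lost by not being told the set. Given fractions $c_0\ge c_1\ge\cdots$, every system admits one protocol that keeps the fraction $c_b$ of the benchmark whenever $b$ nodes are Byzantine if and only if $\sum_b c_b\le1$. Protection against $H$ nodes therefore costs a worst-case factor of exactly $H+1$, independently of network size, load and affinity dynamics. If $D$ model probabilities are also unknown, the factor is at most $H+1+2D$, and order $H+D$ is necessary. The protocols exchange no messages and need no given safe policy, honest majority or convergence of the attackers' policies.

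## 1. Introduction

### 1.1. Motivation

The speed of a server often depends on its recent work. A GPU is faster on requests whose context is cached, and an edge server loses time when it changes sources. Jiang et al. (2026) describe this dependence by an *affinity state* and study multi-agent reinforcement learning (MARL) in such systems with Byzantine nodes. They keep the queues stable by falling back on a safe policy, under which an exponential function of the backlog contracts. That policy is assumed to be known.

Finding such a policy is itself a security problem. A compromised node can misroute jobs, withhold service or spoil a cache, so the safe policy depends on which nodes are compromised. Moreover, a Byzantine node can imitate an unlucky cooperative node, and runs of bad luck are what cause overflow.

We address three questions: (1) which stability guarantees one protocol can give for several possible Byzantine sets at once; (2) how much is lost relative to a controller that knows the set and the model; and (3) how to attain these limits.

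### 1.2. Related work

Resilient MARL has mostly treated corrupted communication (Jiang et al., 2026; Lee & Panagou, 2026). Sun & Wang (2026) allow an unknown coalition to overwrite actions. They prove regret bounds for finite episodic problems, and these bounds grow with the number of joint actions. Liang & Modiano (2019) stabilize networks with uncontrollable nodes, whose identities are known and whose policy is fixed.

Without attackers, Bhambay et al. (2025) characterize capacity when service is a controlled finite Markov process. Venkataramanan & Lin (2013) obtain optimal overflow exponents for exogenous, observed channels. For unknown service rates, Yang et al. (2023) prove exponential tails, and Freund et al. (2023) show that the transient cost of learning $K$ servers at slack $\varepsilon$ is $\widetilde\Theta(K/\varepsilon)$. To our knowledge, the cost of unknown Byzantine identities in a queueing system has not been determined, even without affinity.

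Several of our tools are borrowed. The virtual queues follow Blackwell (1956). Rantzer (2021) keeps one residual per candidate model in minimax adaptive control, and Alon et al. (2024) assign blame to players from observed play. Our operator combines risk-sensitive dynamic programming (Howard & Matheson, 1972) with the classical Hellinger transform. The scores in Lemma A.3 are a finite-dimensional case of the factorization of Carbery et al. (2023); see also Goldenshluger et al. (2015). Lemma A.4 is a total-sensitivity bound in the sense of Langberg & Schulman (2010). Our exposure sequences resemble eluder sequences (Russo & Van Roy, 2013).

### 1.3. Our contributions

The main result, Theorem 3.4, characterizes all the ways in which performance can be divided among the possible Byzantine sets, uniformly over systems. The answer is a single inequality reminiscent of Kraft's inequality for prefix codes. In particular, the cost of protection is linear in $H$, although there are $\binom NH$ coalitions of that size.

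Theorem 3.5 adds unknown models, either tabular or linear in known features. It replaces the assumed safe policy by a learning protocol that stabilizes every system strictly inside the capacity region of the informed controller. The affinity space may be continuous, and no mixing condition is imposed.

Both theorems rest on an exact criterion for each individual system (Proposition 3.3). For known models we also give an explicit rule with polynomial backlog bounds at all times (Proposition 3.6).

## 2. Model and Algorithm

### 2.1. Service system with affinity

There are $N$ nodes and $d$ queues. The traffic state is $x\in\mathbb R_{\ge0}^d$, with $\|x\|=\max_i x_i$. The affinity state $f$ lies in an arbitrary set $F$, such as $[0,1]^m$.

In each slot the team selects an *instruction* $a$ from a countable set $A$. Each node $k$ then produces a publicly observed outcome $y_k$ in a finite set. With $y=(y_1,\dots,y_N)$, the next state is
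$$x'=\big(x+\Delta(f,a,y)\big)^+,\qquad f'=\Phi(f,a,y).\tag{1}$$
The maps $\Delta$ and $\Phi$ are known, and $|\Delta_i|\le1$.

An outcome may record an arrival, a routing choice or an offered service. An instruction may prescribe a lottery with rational probabilities to each node, the realized choice being part of that node's outcome. Independent private randomization is therefore included. As in backpressure models, a node facing an empty queue handles dummy work.

### 2.2. Cooperative and Byzantine agents

A *scenario* $\sigma$ consists of a Byzantine set $B\subsetneq[N]$ and kernels $(P_k)_{k\notin B}$. Cooperative outcomes are independent, with laws $P_k(\cdot\mid f,a)$. An *attack* chooses $y_B$ arbitrarily, knowing the protocol, the entire past and the current instruction, but not the current cooperative outcomes. The conditional law of $y$ thus ranges over the compact convex set
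$$K_\sigma(f,a)=\Big\{\mu_B\otimes\bigotimes_{k\notin B}P_k(\cdot\mid f,a):\ \mu_B\text{ is any law of }y_B\Big\}.$$

A *protocol* selects instructions, possibly at random, from the public history. Ours are deterministic, so every cooperative node can compute the instruction without communication. Our impossibility results also cover message passing, because a message-passing scheme induces such a protocol when the Byzantine nodes send the prescribed messages.

Let $V_\beta(x)=\sum_i e^{\beta x_i}$, the type of Lyapunov function used by Jiang et al. (2026). For $\beta>0$, a protocol is *$\beta$-safe for $\sigma$* if there are $C<\infty$ and $\varrho\in(0,1)$ such that
$$\mathbb E V_\beta(x(t))\le C\big(\varrho^tV_\beta(x(0))+1\big)\tag{2}$$
for all $t$, initial states and attacks. By Jensen's inequality, the protocol is then safe for all smaller exponents.

The *informed exponent* $\beta^*_\sigma$ is the supremum of the $\beta$ for which some protocol is $\beta$-safe for $\sigma$, or zero if there is none. With exponent $\beta$, a buffer of size $\beta^{-1}\log(1/\delta)+O(1)$ is exceeded at any given time with probability at most $\delta$. A factor lost in the exponent is thus a factor paid in buffer size.

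### 2.3. Secure learning algorithm

Fix a finite list of scenarios $\sigma_1,\dots,\sigma_J$, with Byzantine sets $B_j$ and targets $\beta_j>0$. Repetitions are allowed. Write $K_j=K_{\sigma_j}$. For a probability vector $\omega$ on $[J]\times[d]$, put
$$w_j=\sum_i\omega_{ji},\qquad p_i=\sum_j\omega_{ji}\beta_j,\qquad q=\frac p{\|p\|_1},\qquad \alpha_k=\sum_{j:\,k\notin B_j}w_j.$$
We call $\alpha_k$ the *trust* in node $k$.

A *rule* consists of instructions $a(f)$ and bounded *scores* $\ell_j(f,y)$ satisfying
$$\mathbb E_\mu e^{\ell_j(f,y)}\le1\qquad\text{for all }\mu\in K_j(f,a(f)).\tag{3}$$
The score $\ell_j$ is evidence against scenario $j$. For a rate $\eta>0$, let
$$g_{ji}=\beta_j\Delta_i-\ell_j+\eta.$$
The algorithm keeps the sums of every $g_{ji}$ bounded above. Backlog can then grow only while evidence accumulates against every scenario, including the true one.

**Algorithm 1.** Fix a frame length $n$, put $r=2+\log(Jd)$, and start with $z=0\in\mathbb R^{J\times d}$. In each frame:

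1. Set $\omega_{ji}\propto z_{ji}^{\,r-1}$, taking $\omega$ uniform if $z=0$.
2. Apply the rule assigned to $\omega$ for $n$ slots.
3. Replace $z$ by $(z+\sum_{\rm frame}g)^+$.

Lemma A.3 constructs rules in general. An explicit rule is available when the kernels are known and $|B|\le H<N$. A *$(\beta,\eta_0,S)$-certificate* for $(B,q)$, where $\eta_0>0$, consists of instructions $a(f)$ and a function $h:F\to[0,S]$ such that
$$\mathbb E_\mu G\le e^{h(f)-\eta_0}\quad\text{for all }\mu\in K_B(f,a(f)),\qquad G=e^{\beta q\cdot\Delta+h(\Phi)}.\tag{4}$$
It solves the control problem for a known Byzantine set and fixed queue weights.

List all sets of size at most $H$, each with target $\beta/(H+1)$. Given $\omega$, let $\hat B$ be the $H$ least trusted nodes, and follow the certificate for $(\hat B,q)$. For $0\le k\le N$, obtain $G_k$ from $G$ by averaging over $y_l\sim P_l$ for all $l>k$ outside $\hat B$. The scores are
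$$\ell_j=\sum_{k\notin B_j\cup\hat B}\frac{\log(G_k/G_{k-1})}{(H+1)\alpha_k}.\tag{5}$$
Each node is thereby charged for its own contribution to the growth of $G$.

## 3. Stability Analysis

### 3.1. Assumptions

We consider two alternative forms of model uncertainty. In each, node $k$ has an unknown parameter $\theta_k$ in a known subset of $\mathbb R^{D_k}$, and $D=\sum_kD_k$. A known factor $\kappa_k(f,a,y_k)\ge0$ accounts for prescribed lotteries.

**Assumption 3.1 (tabular).** $P_k(y_k\mid f,a)=\kappa_k\,\theta_{k,\iota}$, where $\iota=\iota_k(f,a,y_k)\in\{0,\dots,D_k\}$ is a known label, $\theta_{k,0}=1$, and $\theta_k\in[0,1]^{D_k}$.

**Assumption 3.2 (linear).** $P_k(y_k\mid f,a)=\kappa_k\,(\phi_{k,0}+\theta_k^\top\phi_k)$ for known features of $(f,a,y_k)$. The expression in parentheses always lies in $[\chi,1]$, where $\chi>0$.

Known kernels are the case $D=0$ of Assumption 3.1. Assumption 3.2 includes service probabilities that are affine in a continuous affinity and bounded away from zero and one.

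### 3.2. Main results

For bounded $u:F\to[0,\infty)$, define
$$\mathcal T_\omega u(f)=\inf_{a}\ \max_{\mu_j\in K_j(f,a)}\ \sum_y e^{p\cdot\Delta}\,u(\Phi)\prod_{j:\,w_j>0}\mu_j(y)^{w_j}.\tag{6}$$
This operator is monotone and homogeneous. Submultiplicativity therefore gives
$$\rho(\omega):=\lim_n\|\mathcal T_\omega^n1\|_\infty^{1/n}=\inf_n\|\mathcal T_\omega^n1\|_\infty^{1/n}.$$
For a single scenario we write $\mathcal T_{\sigma,p}$ and $\rho_\sigma(p)$.

Our first result decides which targets are compatible in a given system.

**Proposition 3.3.**

1. *One protocol can be $\beta_j$-safe for $\sigma_j$ for every $j$ if and only if $\rho(\omega)<1$ for all $\omega$. Algorithm 1 with suitable rules is then such a protocol.*
2. *If some $\rho(\omega)>1$, then under every protocol started from empty queues there is a $j$ for which $\mathbb E_je^{\beta_j\|x(t)\|}$ is unbounded over times, attacks and initial affinities.*
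3. *Add $\varepsilon>0$ extra work to every queue in every slot. If some protocol still achieves $\mathbb E\|x(t)\|=o(t)$ in scenario $\sigma$ from empty queues, uniformly over attacks and initial affinities, then $\beta^*_\sigma>0$ in the original system.*

A *share profile* assigns a number $c(B)\in[0,1]$ to every $B\subsetneq[N]$. A protocol *attains* $c$ if, for every admissible scenario $\sigma$ with Byzantine set $B$ and every $x(0)$,
$$\sup_{t,\ f(0),\ \text{attack}}\mathbb E e^{\beta\|x(t)\|}<\infty\qquad\text{whenever }0<\beta<c(B)\beta^*_\sigma .$$
Nothing is required when $c(B)=0$.

Call $B_1,\dots,B_m$ an *exposure sequence* if there are nodes $k_1,\dots,k_m$ with $k_l\notin B_l$ and $\{k_1,\dots,k_{l-1}\}\subseteq B_l$ for every $l$. Let $\tau(c)$ be the maximum of $\sum_l c(B_l)$ over all exposure sequences.

Our second result gives the exact cost of unknown identities.

**Theorem 3.4.** *A share profile $c$ can be attained on every $N$-node system with known kernels if and only if $\tau(c)\le1$. If $c(B)=c_{|B|}$ with $c_0\ge c_1\ge\cdots$, this condition is*
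$$c_0+c_1+\dots+c_{N-1}\le1.$$

The best uniform share against at most $H$ Byzantine nodes is thus $1/(H+1)$. For $\delta\le1/2$, giving up a fraction $\delta$ of the attack-free exponent buys the share $\delta/H$ under attack, and no more in general. Without any bound on the number $b$ of Byzantine nodes, shares of order $1/(b\log^2b)$ are attainable. Shares of order $1/b$, uniformly in $N$, are not.

Our next result allows the model to be unknown as well.

**Theorem 3.5.** *One protocol attains $c$ simultaneously for all admissible parameters, provided that*
$$\tau(c)+2D\max_Bc(B)\le1\ \text{ under Assumption 3.1},\qquad \tau(c)+D\max_Bc(B)\le\chi\ \text{ under Assumption 3.2}.\tag{7}$$
*For at most $H<N$ Byzantine nodes, the exponent is therefore reduced by a factor of at most $H+1+2D$, respectively $(H+1+D)/\chi$. Under Assumption 3.1, no factor below $\max\{H+1,\lfloor D/2\rfloor\}$ is valid for all systems.*

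By Proposition 3.3(3), this protocol is throughput-optimal for every $B$ with $c(B)>0$. It only needs to take control when the backlog exceeds a threshold, which may be arbitrarily large. Any reward-driven learner, even a corrupted one, may run otherwise.

The last result makes the constants explicit.

**Proposition 3.6.** *Suppose that the kernels are known and every $(B,q)$ with $|B|\le H$ has a $(\beta,\eta_0,S)$-certificate. Put $\eta=\eta_0/(4(H+1))$ and $n=\lceil1+2S/\eta_0\rceil$. Algorithm 1 with scores (5) is $\beta/(H+1)$-safe for all these $B$. From empty queues and for all $t$,*
$$\log\mathbb E e^{\beta\|x(t)\|/(H+1)}\le O\!\left(\frac{n(H+1)^2N^2(\beta+S)^2\log(2Nd)}{\eta_0}\right)+\log\big(d(2+1/\eta)\big).$$

For example, suppose that $F$ is a single point and each $(B,q)$ has an instruction guaranteeing $\mathbb E\,q\cdot\Delta\le-\varepsilon$. Hoeffding's lemma gives certificates with parameters $(\varepsilon,\varepsilon^2/2,0)$. Hence $\mathbb E\|x(t)\|=\widetilde O((H+1)^3N^2/\varepsilon)$ at all times.

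Appendices A and B contain the proofs.

## 4. Case Studies

The calculations for this section are in Appendix C.

### 4.1. Edge servers with known rates

There is one queue and no affinity. Cooperative server $k$ produces $y_k\sim\mathrm{Bernoulli}(\mu_k)$ with $1/2<\mu_k<1$. The instruction selects a server $a\in A\subseteq[N]$, and $\Delta=1-2y_a$. With $\zeta_k=\log(\mu_k/(1-\mu_k))$,
$$\operatorname{sign}(\rho(\omega)-1)=\operatorname{sign}\Big(\sum_jw_j\beta_j-\max_{k\in A}\alpha_k\zeta_k\Big).\tag{8}$$
For $N$ identical servers, the best common exponent against $H$ Byzantine nodes is $(1-H/N)\zeta$. Servers of widely different quality give the worst case in Theorem 3.4.

### 4.2. Delivery with unknown rates

A robot chooses among $L$ routes, with $\Delta=-1$ on success and $\Delta=1$ on failure. One unknown route succeeds with probability $\mu\in(1/2,1)$, and the others with probability $1-\mu$. This is a tabular model with $D=2L$. Knowing the good route gives every exponent below $\zeta=\log(\mu/(1-\mu))$. Without that knowledge, no common exponent above $\zeta/L$ is possible.

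### 4.3. Cache poisoning in language model serving

Requests arrive with probability $\lambda=1-\varepsilon$, where $0<\varepsilon\le1/2$. A cache has levels $0,\dots,m$, where $m\ge2$. A cooperative router prefetches with a probability of its choice. Below level $m$, a Byzantine node simultaneously chooses between two moves:

- **Stall:** no request is served, and a prefetch raises the level by one.
- **Poison:** one request is served, and a prefetch resets the level to zero.

Without a prefetch the level is unchanged. At level $m$ the cache is pinned and one request is served in every slot. The example adapts the Purgatory game of Hansen et al. (2009). Its informed exponent is
$$\beta^*=\log\Big(1+\frac{\varepsilon^{m-1}}{\lambda(1-\varepsilon^{m-1})}\Big)\sim\varepsilon^{m-1}\qquad(\varepsilon\to0).\tag{9}$$
Every load below one is stabilizable, yet the usual order $\varepsilon$ of the exponent is replaced by an arbitrarily high power. Slack alone therefore does not determine the damage done through affinity. Theorems 3.4 and 3.5 track the informed exponent at any such scale.

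## 5. Conclusions

Protection against $H$ unidentified Byzantine nodes costs a factor of exactly $H+1$ in the backlog exponent in the worst case. Learning $D$ tabular probabilities raises this factor to $\Theta(H+D)$.

The results require public local outcomes and the dynamics (1). They concern stability and do not address the optimization of private rewards. We make no claim of computational efficiency, and the moment bounds in Theorem 3.5 have non-explicit constants.

# Appendices

## A. Technical Lemmas

Let $X_i(s,t)$ be the sum of $\Delta_i$ over slots $s,\dots,t-1$. Scenarios of weight zero are omitted from weighted sums and products.

### A.1. Properties of the operator and the algorithm

**Lemma A.1.** *For every protocol, initial state $(x,f)$, $\omega$ and $n$, there are attacks, one per scenario, such that*
$$\mathcal T_\omega^n1(f)\le\prod_{j,i}\big(\mathbb E_je^{\beta_jX_i(0,n)}\big)^{\omega_{ji}}.$$

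*Proof.* In slot $t$, given the current affinity and instruction, take a maximizing tuple in (6) for $u=\mathcal T_\omega^{n-t-1}1$. The attack in scenario $j$ produces its $j$th law. Let $\mathbb P_j$ be the resulting law on the countable set of $n$-slot histories.

The protocol's instruction probabilities are common to all $\mathbb P_j$, so they appear to the first power in $\prod_j\mathbb P_j^{w_j}$. Summing out the slots from last to first gives
$$\mathcal T_\omega^n1(f)\le\sum_{\rm histories}e^{p\cdot X(0,n)}\prod_j\mathbb P_j^{w_j}=\sum_{\rm histories}\prod_{j,i}\big(\mathbb P_j\,e^{\beta_jX_i(0,n)}\big)^{\omega_{ji}}.$$
Hölder's inequality finishes the proof. ∎

**Lemma A.2.** *Suppose that $|g_{ji}|\le R$ and that every frame of Algorithm 1 satisfies $\omega\cdot\sum_{\rm frame}g\le-\xi n$ for all outcomes, where $\xi>0$. Then on every path, the sum of each $g_{ji}$ over any time interval is at most $C=O(rnR^2/\xi)$. Consequently, under every attack,*
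$$\mathbb E_je^{\beta_jx_i(t)}\le e^C\big(e^{-\eta t}e^{\beta_jx_i(0)}+1+1/\eta\big).\tag{10}$$

*Proof.* Let $Z=\sum_{\rm frame}g$, so that $\|Z\|_r\le enR$. For $r\ge2$ and nonzero $z\ge0$, the smoothness inequality for $\ell_r$ (Dümbgen et al., 2010) states that
$$\|z+Z\|_r^2\le\|z\|_r^2+2\|z\|_r^{2-r}\sum z_{ji}^{r-1}Z_{ji}+(r-1)\|Z\|_r^2.$$
Since $\sum z_{ji}^{r-1}\ge\|z\|_r^{r-1}$, the middle term is at most $-2\xi n\|z\|_r$. Taking positive parts cannot increase the norm. So $\|z\|_r$ does not increase once it exceeds $re^2nR^2/(2\xi)$, and it grows by at most $enR$ in any frame. As $\xi\le R$, it stays $O(rnR^2/\xi)$.

Because $(z+Z)^+\ge z+Z$, the sum of $g_{ji}$ over consecutive frames is at most the final value of $z_{ji}$. Two partial frames add at most $2nR$. This proves the first claim.

By (3), the exponential of the sum of $\ell_j$ over an interval has $\mathbb E_j$-mean at most one. Hence
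$$\mathbb E_je^{\beta_jX_i(s,t)}\le e^{C-\eta(t-s)}.$$
By (1), $x_i(t)=\max\{x_i(0)+X_i(0,t),\ \max_{1\le s\le t}X_i(s,t)\}$. Bounding the exponential of this maximum by a sum gives (10). ∎

**Lemma A.3.** *Let $\eta_1\ge0$, and suppose that $\rho(\omega)<e^{-\eta_1}$ for every $\omega$. Then there are $\eta>\eta_1$, a frame length and rules that satisfy the hypotheses of Lemma A.2.*

*Proof.* Fix $\omega$ and numbers $\rho(\omega)<\varrho_1<\varrho_2<e^{-\eta_1}$. Let $\mathcal T_\delta$ be (6) with each $\mu_j(y)$ replaced by $\mu_j(y)+\delta$, where $0<\delta\le1$. The weighted geometric mean is uniformly continuous on $[0,2]^J$, and these operators are uniformly Lipschitz in the supremum norm. Thus $\mathcal T_\delta^m1\to\mathcal T_\omega^m1$ uniformly as $\delta\to0$, for each $m$.

Choose $m$ and $\delta$ with $\mathcal T_\delta^m1\le\varrho_1^m$, and put
$$u=\min_{0\le l<m}\varrho_1^{-l}\mathcal T_\delta^l1.\tag{11}$$
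This function is bounded above and away from zero. Monotonicity gives $\mathcal T_\delta u\le\varrho_1u$.

For each $f$, choose an instruction $a(f)$ whose inner maximum $\Psi$ in $\mathcal T_\delta u(f)$ is at most $\varrho_2u(f)$. Let $(\mu_j^*)$ attain this maximum, and define
$$\nu(y)=\frac{e^{p\cdot\Delta}u(\Phi)}{\Psi}\prod_j(\mu_j^*(y)+\delta)^{w_j},\qquad \ell_j(f,y)=\log\frac{\nu(y)}{\mu_j^*(y)+\delta}.$$
Set $\ell_j=0$ when $w_j=0$. The probability vector $\nu$ is bounded away from zero uniformly in $f$, so the scores are bounded.

For $w_j>0$, the partial derivative of the objective in $\mu_j(y)$ at the maximizer is $w_j\Psi e^{\ell_j(f,y)}$. Optimality over the convex set $K_j$ gives
$$\sum_y\mu(y)e^{\ell_j}\le\sum_y\mu_j^*(y)e^{\ell_j}\le\sum_y\nu(y)=1\qquad(\mu\in K_j).$$
This is (3). Moreover, for every $y$,
$$p\cdot\Delta-\sum_jw_j\ell_j=\log\Psi-\log u(\Phi)\le\log\varrho_2+\log u(f)-\log u(\Phi).$$

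The scores are bounded and $\log\varrho_2<-\eta_1$. So for some $\xi>0$ and all $\omega'$ near $\omega$, the same rule satisfies
$$\sum_{j,i}\omega'_{ji}(\beta_j\Delta_i-\ell_j)\le-\eta_1-3\xi+\log u(f)-\log u(\Phi).$$
Cover the simplex by finitely many such neighborhoods, and take the least $\xi$. Put $\eta=\eta_1+\xi$, and choose $n$ so that each of the finitely many functions $\log u$ has oscillation at most $\xi n$. Telescoping over a frame gives $\omega'\cdot\sum g\le-\xi n$. ∎

### A.2. Comparison with a single scenario

Write $P_{j,k}$ for the kernel of node $k$ in scenario $j$, and let $J_k=\{j:w_j>0,\ k\notin B_j\}$. Put $\Gamma=1$ under Assumption 3.1 and $\Gamma=1/\chi$ under Assumption 3.2.

**Lemma A.4.** *For each $k$ there are numbers $t_{jk}\ge0$, $j\in J_k$, with sum at most $2D_k$ under Assumption 3.1 and at most $D_k$ under Assumption 3.2, such that the following holds. For all $f$, $a$ and laws $v$ of $y_k$, the divergences $\delta_j=\mathrm{KL}(v\|P_{j,k}(\cdot\mid f,a))$ satisfy*
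$$w_j\delta_j\le\Gamma\Big(\frac{w_j}{\alpha_k}+t_{jk}\Big)\sum_{l\in J_k}w_l\delta_l\qquad(j\in J_k).$$

*Proof.* We may assume that $J_k$ is nonempty and all $\delta_l$ are finite. Let $\mathsf E$ denote averaging over $J_k$ with weights $w_j/\alpha_k$, and let $\theta^j$ be the parameter of node $k$ in scenario $j$.

*Tabular case.* Consider the labels $\iota\ge1$ with $\theta^j_\iota>0$ for all $j\in J_k$. Let $W$ be the span of the corresponding vectors $(\log\theta^j_\iota)_j$, centered under $\mathsf E$. Then $\dim W\le D_k$, and $\delta-\mathsf E\delta\in W$.

By Auerbach's lemma, $W$ has a basis $(e^m)$ with $\mathsf E|e^m|=1$ in which every $X\in W$ has coefficients of modulus at most $\mathsf E|X|$. Since $\delta\ge0$, we have $\mathsf E|\delta-\mathsf E\delta|\le2\mathsf E\delta$. Therefore
$$\delta_j\le\Big(1+2\sum_m|e_j^m|\Big)\mathsf E\delta.$$
Take $t_{jk}=2(w_j/\alpha_k)\sum_m|e_j^m|$.

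*Linear case.* Write $P_{j,k}=\kappa b_j$ and $v=\kappa b$ on the support of $\kappa=\kappa_k$. Both laws have total mass one, so Taylor's formula gives
$$\delta_j=\sum_{y_k}\kappa\Big(b\log\frac b{b_j}-b+b_j\Big)=\sum_{y_k}\kappa\,(b-b_j)^2\int_0^1\frac{(1-s)\,ds}{(1-s)b_j+sb}.$$
Since $b_j\in[\chi,1]$, the integral lies between its value at $b_j=1$ and $1/\chi$ times that value.

Let $(e^m)$ be an $\mathsf E$-orthonormal basis for the span of the centered coordinates of $(\theta^j)_j$. For each $y_k$, the vector $X=(b-b_j)_j$ lies in the span of $1$ and the $e^m$. Cauchy–Schwarz gives $X_j^2\le(1+\sum_m(e_j^m)^2)\,\mathsf EX^2$. Sum over $y_k$ and take $t_{jk}=(w_j/\alpha_k)\sum_m(e_j^m)^2$. ∎

The next lemma is the central step. It bounds the problem for any weighted list of scenarios by the informed problem for one of them.

**Lemma A.5.** *Assume (7), and let $\beta_j=c(B_j)\hat\beta_j>0$. For every $\omega$ there is a $j$ such that*
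$$\rho(\omega)\le\rho_{\sigma_j}(\hat\beta_jq)^{\gamma},\qquad\gamma=\|p\|_1/\hat\beta_j.$$

*Proof.* For fixed $f$ and $a$, let $I_j(\nu)=\inf_{\mu\in K_j(f,a)}\mathrm{KL}(\nu\|\mu)$. For $u>0$, the Gibbs variational formula gives
$$\log\mathcal T_\omega u(f)=\inf_a\sup_\nu\Big\{\mathbb E_\nu[p\cdot\Delta+\log u(\Phi)]-\sum_lw_lI_l(\nu)\Big\}.\tag{12}$$
Put $s_j=\Gamma\max_{k\notin B_j}(w_j/\alpha_k+t_{jk})$.

*Step 1: comparing divergences.* Fix $j$ and $\nu$, and order the nodes with $B_j$ first. Let $v_k$ be the conditional law under $\nu$ of $y_k$ given the earlier outcomes.

For any $l$, the infimum defining $I_l$ is attained by giving $y_{B_l}$ its marginal under $\nu$. By the chain rule, $I_l$ is the sum over $k\notin B_l$ of the expected divergence from $P_{l,k}$ of the law of $y_k$ given both $y_{B_l}$ and the earlier outcomes. Conditioning on fewer variables cannot increase this expectation, by convexity. Hence
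$$I_l(\nu)\ge\sum_{k\notin B_l}\mathbb E_\nu\mathrm{KL}(v_k\|P_{l,k}),$$
with equality for $l=j$. Applying Lemma A.4 to each $v_k$ with $k\notin B_j$ yields
$$w_jI_j(\nu)\le s_j\sum_lw_lI_l(\nu)\qquad\text{for all }f,a,\nu.\tag{13}$$

*Step 2: counting.* Now sort the nodes by increasing trust, and assign each scenario $j$ to the first node outside $B_j$. That node maximizes $w_j/\alpha_k$ over $k\notin B_j$.

The scenarios assigned to $k$ have total weight at most $\alpha_k$. Their contribution to $\sum_jc(B_j)\max_{k\notin B_j}w_j/\alpha_k$ is therefore at most the largest $c(B_j)$ among them. Select a scenario with this largest share from each nonempty group. A selected set omits its own node and contains all earlier nodes, so the selected sets form an exposure sequence. By (7),
$$\sum_jc(B_j)s_j\le\Gamma\Big(\tau(c)+\max_Bc(B)\sum_{j,k}t_{jk}\Big)\le1.$$

*Step 3: choosing the scenario.* We also have $\sum_jc(B_j)w_j\hat\beta_j/\|p\|_1=1$. So some $j$ with $w_j>0$ satisfies $s_j\le w_j\hat\beta_j/\|p\|_1=w_j/\gamma$. For this $j$, (13) gives $\sum_lw_lI_l\ge\gamma I_j$.

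Since $p=\gamma\hat\beta_jq$, formula (12) yields
$$\mathcal T_\omega(u^\gamma)\le(\mathcal T_{\sigma_j,\hat\beta_jq}u)^\gamma\qquad(u>0).$$
By induction, $\mathcal T_\omega^n1\le(\mathcal T_{\sigma_j,\hat\beta_jq}^n1)^\gamma$. Take $n$th roots. ∎

## B. Proofs of the Main Results

### B.1. Proof of Proposition 3.3

(1) Sufficiency follows from Lemma A.3 with $\eta_1=0$, together with Lemma A.2.

For necessity, take constants in (2) common to the list and start from $x(0)=M\mathbf 1$. Since $x_i(n)\ge M+X_i(0,n)$, every attack satisfies
$$\mathbb E_je^{\beta_jX_i(0,n)}\le C(d\varrho^n+e^{-\beta_jM}).$$
Apply Lemma A.1 and let $M\to\infty$. This gives $\rho(\omega)\le\varrho$ for all $\omega$. In particular,
$$\sup_q\rho_\sigma(\beta q)<1\qquad\text{for }0<\beta<\beta^*_\sigma.\tag{14}$$

(2) Choose $f$ with $\mathcal T_\omega^n1(f)\ge\rho(\omega)^n/2$. Apply Lemma A.1, use $x_i(n)\ge X_i(0,n)$, and let $n\to\infty$.

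(3) Run the given protocol on simulated queues that include the extra work. For some $n$, we have $\mathbb EX_i(0,n)\le-\varepsilon n/2$ for all $i$, attacks and initial affinities. Since $|X_i(0,n)|\le n$, Hoeffding's lemma with $\beta=\varepsilon/(2n)$ gives $\mathbb Ee^{\beta X_i(0,n)}\le e^{-\varepsilon^2/8}$. Lemma A.1 gives $\rho_\sigma(\beta q)<1$ for all $q$, and part (1) applies. ∎

### B.2. Proof of attainability in Theorems 3.4 and 3.5

Known kernels are the case $D=0$, so it suffices to assume (7). We may assume $c\ne0$. Let $c_{\min}$ be its least positive value.

**Scenarios with a common margin.** Let $\mathcal C_m$ consist of the pairs $(\sigma,\hat\beta)$ such that $c(B)>0$, the number $\hat\beta\in[1/m,m]$ is rational with denominator at most $m$, and
$$\sup_q\rho_\sigma(\hat\beta q)\le e^{-1/m}.$$
These classes increase with $m$. By (14), their union contains every pair with $c(B)>0$ and rational $\hat\beta\in(0,\beta^*_\sigma)$.

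Give each pair the target $c(B)\hat\beta$, and put $\eta^{(m)}=c_{\min}/(2m^3)$. For any finite list from $\mathcal C_m$, Lemma A.5 holds with $\gamma\ge c_{\min}/m^2$. Hence $\rho(\omega)<e^{-\eta^{(m)}}$ for all $\omega$, however long the list is.

**Reduction to a finite list.** Put $\delta=\eta^{(m)}/(2N)$. We claim that $\mathcal C_m$ contains a finite list with the following property: each $(\sigma,\hat\beta)\in\mathcal C_m$ has a listed representative with the same $B$ and $\hat\beta$, whose kernels satisfy $P_k\le e^\delta P'_k$ for all $k\notin B$. There are finitely many pairs $(B,\hat\beta)$, so fix one.

In the tabular case, map the parameters coordinatewise to $\lfloor-\delta^{-1}\log\theta\rfloor$. Dickson's lemma states that any subset of $(\mathbb N\cup\{\infty\})^D$ has finitely many minimal elements, and that each of its elements lies above one of them. One representative for each minimal element suffices.

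In the linear case, the functions $\phi_{k,0}+\theta_k^\top\phi_k$ form a bounded subset of a finite-dimensional space of bounded functions. They are at least $\chi$, so a finite $\chi\delta$-net in the supremum norm, chosen within the class, suffices.

Let $\Pi_m$ be the protocol that Lemma A.3 gives for this list with $\eta_1=\eta^{(m)}$, or any protocol if $\mathcal C_m$ is empty. Under a represented scenario, the score of its representative satisfies $\mathbb E_\mu e^\ell\le e^{N\delta}=e^{\eta^{(m)}/2}$. The pathwise bound of Lemma A.2 is unchanged, so (10) holds with rate $\eta^{(m)}/2$. Thus $\Pi_m$ is $c(B)\hat\beta$-safe throughout $\mathcal C_m$, with common constants $C_m$ and $\varrho_m$ in (2).

**One protocol for all margins.** Choose integers $L_m\ge1$ with $C_m\varrho_m^{L_m}\le1/4$. Choose increasing thresholds $R_m\to\infty$ with $R_m\ge L_m^2$ and $e^{R_m/m}\ge4C_m$.

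The final protocol works in epochs. If an epoch begins with $\|x\|<R_1$, it lasts one slot and the behavior is arbitrary. Otherwise it runs $\Pi_m$ afresh for $L_m$ slots, where $m$ is largest with $R_m\le\|x\|$. An epoch starting at $x$ therefore has length at most $1+\sqrt{\|x\|}$.

Fix $\sigma$ and $0<\beta'<c(B)\beta^*_\sigma$. Choose a rational $\hat\beta<\beta^*_\sigma$ with $\beta:=c(B)\hat\beta>\beta'$. Choose $m_0\ge1/\beta$ with $(\sigma,\hat\beta)\in\mathcal C_{m_0}$. Call an epoch *low* if it begins with $\|x\|<R_{m_0}$. Any other epoch starting at $x$ satisfies
$$\mathbb E[V_\beta(x_{\rm end})\mid\text{past}]\le\tfrac14V_\beta(x)+C_m\le\tfrac12V_\beta(x).\tag{15}$$

Cut time into excursions, beginning at time zero and at each low epoch. For one excursion, let $V_0,V_1,\dots$ be the values of $V_\beta$ at the starts of its epochs, and put $U=\sum_l(3/2)^lV_l$. The first two terms are bounded by constants, and only the first epoch can be low. So (15) gives $\mathbb E[U\mid\text{past}]\le M_1$ at the start of each excursion, uniformly over attacks and initial affinities.

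The excursion contains $O(1+\log U)$ epochs, each starting with $\|x\|\le\beta^{-1}\log U$. Its duration $T$ and its largest backlog $Q$ therefore satisfy
$$T=O\big((1+\log U)^{3/2}\big),\qquad Q\le\beta^{-1}\log U+O\big(1+\sqrt{\log U}\big).$$
Since $\beta'<\beta$, it follows that $T^2e^{\beta'Q}\le M_2U$ for a constant $M_2$.

If time $t$ lies in an excursion that began at time $s$, then $T\ge t-s+1$. Summing over $s$ gives
$$\mathbb Ee^{\beta'\|x(t)\|}\le\sum_{s=0}^t\frac{M_1M_2}{(t-s+1)^2}\le2M_1M_2.$$
Hence the protocol attains $c$. ∎

### B.3. Proof of necessity in Theorems 3.4 and 3.5

Suppose that $\tau(c)>1$. Take an exposure sequence $B_1,\dots,B_m$ of total share $\tau(c)$, with nodes $k_1,\dots,k_m$. Subsequences of exposure sequences are exposure sequences, so we may assume that all its shares are positive. The nodes $k_j$ are distinct.

Use the system of Section 4.1 with $A=\{k_1,\dots,k_m\}$ and $\zeta_{k_j}=\epsilon^j$, where $0<\epsilon<1$. Since $k_j\notin B_j$, formula (8) gives $\beta^*_{B_j}\ge\epsilon^j$. Put
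$$\beta_j=(1-\epsilon)c(B_j)\epsilon^j,\qquad w_j=W\epsilon^{-j},$$
where $W$ normalizes the weights.

Node $k_j$ is Byzantine in all scenarios after $j$. Thus
$$\alpha_{k_j}\zeta_{k_j}\le\epsilon^j\sum_{l\le j}w_l\le\frac W{1-\epsilon},\qquad\text{whereas}\qquad\sum_jw_j\beta_j=(1-\epsilon)W\tau(c).$$
For small $\epsilon$, (8) gives $\rho(\omega)>1$. Since $\beta_j<c(B_j)\beta^*_{B_j}$, Proposition 3.3(2) shows that $c$ is not attainable.

Every exposure sequence has $|B_l|\ge l-1$, with equality for $B_l=\{1,\dots,l-1\}$. This gives $\tau(c)=\sum_bc_b$ for nonincreasing shares, and hence the lower bound $H+1$. Section 4.2, with $L=\lfloor D/2\rfloor$ and no Byzantine node, gives the other lower bound in Theorem 3.5. Unused nodes and parameters can be added to either example. ∎

### B.4. Proof of Proposition 3.6

Any $H+1$ nodes have total trust at least one, because every listed set omits one of them. Hence $(H+1)\alpha_k\ge1$ for all $k\notin\hat B$.

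For such $k$, the ratio $G_k/G_{k-1}$ depends only on $y_{\hat B}$ and $y_1,\dots,y_k$, and it has mean one over $y_k\sim P_k$. In scenario $j$, condition on $y_{B_j\cup\hat B}$ and integrate the remaining outcomes in decreasing order of index. Each ratio appears in $e^{\ell_j}$ with a power at most one, so Jensen's inequality proves (3).

By the definition of $\alpha_k$ and by (4),
$$\sum_jw_j\ell_j=\frac{\log(G/G_0)}{H+1}\ge\frac{\beta q\cdot\Delta+h(\Phi)-h(f)+\eta_0}{H+1}.$$
Since $p=\beta q/(H+1)$, summing over a frame gives
$$\omega\cdot\sum g\le\frac{S-\eta_0n}{H+1}+\eta n\le-\eta n.$$

We have $|\log(G_k/G_{k-1})|\le2\beta+S$. Also, (4) forces $\eta_0\le\beta$, as one sees by letting $h(f)$ approach its infimum. Lemma A.2 thus applies with $\xi=\eta$, $R=O(N(\beta+S))$ and $r=O((H+1)\log(2Nd))$. Sum (10) over the queues. ∎

## C. Details of the Case Studies

### C.1. Edge servers

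Suppose that server $k$ is selected. Data processing gives $\sum_jw_jI_j(\nu)\ge\alpha_k\mathrm{KL}(\nu_k\|P_k)$, with equality when $\nu=\nu_k\otimes\bigotimes_{l\ne k}P_l$. By (12),
$$\log\rho(\omega)=\min_{k\in A}\ \alpha_k\log\mathbb E_{P_k}e^{p\Delta/\alpha_k},$$
where the term is read as $p$ if $\alpha_k=0$. For $s>0$, the quantity $\mathbb E_{P_k}e^{s\Delta}-1$ has the sign of $s-\zeta_k$. This proves (8).

If $|B_j|\le H$ for all $j$, then $\max_k\alpha_k\ge1-H/N$. Equality holds for uniform weights on the sets of size $H$. This gives the claim for identical servers.

### C.2. Delivery

Let $P$ be the outcome law of the good route. Every other route has law $Pe^{\zeta\Delta}$. Give the $L$ scenarios equal weights and a common target $\beta$. Every instruction then has the same value in (6), and
$$\rho(\omega)=\mathbb E_Pe^{(\beta+\zeta-\zeta/L)\Delta}.$$
This exceeds one when $\beta>\zeta/L$, so Proposition 3.3(2) applies.

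### C.3. Cache poisoning

For one scenario and finite $F$, we have $\rho<1$ exactly when $\mathcal Tu<u$ for some $u>0$. One direction follows by iteration, and the other from (11) with $\delta=0$.

Let $M=1-\lambda+\lambda e^\beta$, $\gamma_1=1-1/M$ and $\gamma_2=e^\beta/M-1$, so that $\gamma_1/\gamma_2=\lambda/\varepsilon$. Normalize $u_0=1$ and put $v_f=1-u_f$. The inequality $\mathcal Tu<u$ always holds at level $m$. At a level $f<m$, it requires a prefetch probability $a$ with
$$a(v_{f+1}-v_f)>\gamma_1u_f\quad\text{(stall)},\qquad av_f<\gamma_2u_f\quad\text{(poison)}.$$
These conditions force $v_1>\gamma_1$ and $v_{f+1}>v_f/\varepsilon$. Since $v_m<1$, they force $\gamma_1<\varepsilon^{m-1}$.

Conversely, suppose that $\gamma_1<\varepsilon^{m-1}$. Choose $v_1>\gamma_1$ and $v_{f+1}>v_f/\varepsilon$ with $v_m<1$. Since $\varepsilon\le1/2$, every increment $v_{f+1}-v_f$ exceeds $\gamma_1$. A rational $a$ slightly above $\gamma_1u_f/(v_{f+1}-v_f)$ then lies in $[0,1]$ and satisfies both conditions.

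Thus $\beta^*$ solves $\gamma_1=\varepsilon^{m-1}$, which is (9). ∎
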